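# How Long Does It Take to Catch a Subspace? Sharp Thresholds for Low-Rank Bandits with Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank bandit with latent dynamics, the reward parameter $\theta_t=Bw_t$ fluctuates inside an unknown $r$-dimensional subspace of $\mathbb R^d$, and the learner sees one noisy scalar per round. Khosravi and Huo (2026) gave conditions under which the subspace is identifiable. We determine how many rounds identification takes, including the leading constant, when all probes are actions in the unit ball.

**(i) Identification threshold.** Suppose the latent factors share an autocorrelation function $c_h$, and that their covariance, divided by the noise variance, has eigenvalues $\lambda_i$ with multiplicities $r_i$. As $d\to\infty$, recovery of the subspace has a sharp threshold at
$$
\frac{d^2\log d}{\ \sum_{h\in\mathbb Z}c_h^2\ \cdot\ \min_{\pi}\sum_{i,j}\pi_i\pi_j\dfrac{\lambda_i\lambda_j}{r_i+r_j}\ }
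$$
rounds, where $\pi$ ranges over probability vectors. The converse covers every adaptive policy. If the eigenvalues are distinct, the whole subspace costs as much as its weakest direction alone. If they are all equal, it costs $r$ times as much.

**(ii) Algorithm.** A power iteration with an explicit memory kernel attains the threshold with $O(d)$ work per round. For every stable Gaussian latent system, the optimal order is $d^2\log d$.

**(iii) Dynamic regret.** In rank one we find the asymptotically exact minimax dynamic regret under subspace changes.

## 1 Introduction

Recommendation and dosing problems often have many features but few latent factors. The factors fluctuate quickly, and from time to time the subspace carrying them is replaced. The learner must then find it again from scalar rewards. Low-rank structure is useful only if this search ends before the next change.

**Where earlier work stops.** Khosravi and Huo (2026) model the factors by a stable linear dynamical system and recover the subspace from isotropic probes. Their impossibility results concern unrestricted second moments and give no lower bound inside the low-rank model. Their probes have norm $\sqrt d$, so they lie outside a bounded action set. Their regret bound contains the path length of $\theta_t$, which is linear in the horizon when the innovations are nondegenerate.

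In neighboring models, adaptive probing finds one hidden direction in $d^2$ rounds up to logarithmic factors (Lattimore and Hao, 2021; Huang et al., 2021; Saad-Falcon et al., 2026). These results do not say whether a logarithm is necessary, what temporal correlation is worth, or whether several factors can share the same probes.

**This paper.** We answer these three questions. The learner's overlap with the subspace starts at order $d^{-1/2}$ and can grow exponentially. We reduce every policy to a deterministic growth problem for an $r\times r$ matrix, and we solve that problem.

**Contributions.**

**(i) Identification threshold (Theorem 2.1).** We find the sharp time needed to recover any prescribed number of directions from each eigenspace. The converse has two main ingredients: a change of measure that dilates the hidden matrix along directions chosen by the learner, and an inequality for increasing matrix paths.

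**(ii) Algorithm (§3).** The minimizer $\pi$ in the threshold formula gives the memory kernel of an optimal algorithm.

**(iii) Dynamic regret (Theorem 4.1).** In rank one, the optimal policy earns asymptotically nothing until the threshold, and earns the known-subspace rate afterwards.

**Related work.** The closest result is that of Saad-Falcon et al. (2026), for one eigenvector and two measurements of each independent sample. At constant accuracy they prove an $O(d^2\log d)$ upper bound and an $\Omega(d^2)$ lower bound. Rajaraman et al. (2023) bound the growth of the overlap in single-index bandits by differential equations that ignore logarithmic factors. Simchowitz et al. (2018) prove an $\Omega(r\log d)$ lower bound for PCA from matrix–vector products. We borrow from them the use of determinants to measure progress.

Our algorithm builds on the noisy power method (Hardt and Price, 2014; Huang et al., 2021), on power iteration with momentum (Xu et al., 2018), and on the probes of Lattimore and Hao (2021). Our change of measure is related to the shift argument of Bobrovsky and Zakai (1976). Our decomposition of the actions resembles the sketch of Liberty (2013). Appendix B compares the guarantees.

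## 2 Setting and probe-based identification

**Low-rank model.** In round $t$ the learner chooses $u_t\in\mathbb R^d$ with $|u_t|\le1$, using the past and private randomness. It observes
$$
y_t=u_t^\top Bw_t+\sigma\varepsilon_t .
$$
The unknown matrix $B\in\mathbb R^{d\times r}$ has orthonormal columns, and the $\varepsilon_t$ are independent standard Gaussians. The latent process $w_t\in\mathbb R^r$ is centered, stationary and Gaussian, and is independent of $B$ and of the noise. Its autocovariances $C_h=\mathbb E\,w_{t+h}w_t^\top$ decay exponentially, and $C_0\succ0$. The rank, the latent law and $\sigma>0$ are known, and they stay fixed as $d\to\infty$.

Except in Proposition 2.3, we assume a *common autocorrelation*, meaning $C_h=c_hC_0$ for scalars $c_h$. Put
$$
\gamma=\tfrac12\sum_{h\in\mathbb Z}c_h^2 .
$$
This includes the system $w_t=aw_{t-1}+\eta_{t-1}$ with scalar $|a|<1$ and any innovation covariance $\Sigma_\eta\succ0$. For that system $\gamma=\frac{1+a^2}{2(1-a^2)}$.

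Rotate the latent coordinates so that $\Lambda=C_0/\sigma^2$ is diagonal. Let $\lambda_1>\dots>\lambda_p>0$ be its distinct eigenvalues, with multiplicities $r_1,\dots,r_p$. Split the columns of $B$ accordingly into $B^{(1)},\dots,B^{(p)}$.

**Recovery targets.** A *target* is a nonzero integer vector $m$ with $0\le m_i\le r_i$. After $n$ rounds the learner outputs an orthogonal projector $\widehat\Pi$ of rank at most $r$. Its score is
$$
\operatorname{score}_m(\widehat\Pi)=\min_{i:\,m_i>0}\ s_{m_i}\big(\widehat\Pi B^{(i)}\big),
$$
where $s_j$ is the $j$th largest singular value. For $m=(r_1,\dots,r_p)$, the score tends to one exactly when $\|\widehat\Pi-BB^\top\|\to0$.

For any nonzero $m\in\mathbb R_+^p$, define
$$
\frac1{\mathsf T(m)}=\min_\pi\sum_{i,j}\pi_i\pi_j\frac{2\lambda_i\lambda_j}{m_i+m_j},
\qquad
n^\star(m)=\frac{\mathsf T(m)}{\gamma}\,d^2\log d .
\tag{1}
$$
The indices run over the support of $m$, and $\pi$ is a probability vector on that support.

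**Theorem 2.1 (Sharp identification threshold).** *Fix a target $m$ and $\delta\in(0,1)$.*

1. ***Identifiability.*** *With suitable constants, Algorithm 1 uses at most $(1+\delta)n^\star(m)$ rounds for large $d$. Its score tends to one in probability, uniformly in $B$.*
2. ***Necessity.*** *Let $B$ be uniformly distributed. For policies using at most $(1-\delta)n^\star(m)$ rounds, the score tends to zero in probability, uniformly over policies.*

**Proof sketch.** Split each action into a part in a small, heavily probed subspace and a remainder spread over many directions. A change of measure shows that the learner's overlap with $B$ is dominated by an information matrix $F$, to which only the remainder contributes new directions. This matrix evolves as $F'=\Lambda Z\Lambda$, where the learner chooses $Z\succeq0$ and spends $(d^2/\gamma)\operatorname{tr}(F^{-1}Z)$ rounds. To reach the target, the log-determinant of the $i$th diagonal block of $F$ must grow by about $m_i\log d$. The cheapest such path costs $n^\star(m)$ rounds. Full proofs are in Appendices C.2–C.5.

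**Corollary 2.2 (The price of rank).** *For recovery of the whole subspace, $\mathsf T=1/\lambda_p^2$ if all $r$ eigenvalues are distinct, and $\mathsf T=r/\lambda_1^2$ if they are all equal.*

Both cases follow directly from (1). In general
$$
\max_i m_i/\lambda_i^2\ \le\ \mathsf T(m)\ \le\ \sum_i m_i/\lambda_i^2 ,
$$
and both inequalities can be strict. For example, full recovery with spectrum $(1,1,\lambda)$ has
$$
\mathsf T=\begin{cases}
\lambda^{-2},&\lambda\le2/3,\\
2+(3/\lambda-4)^2,&2/3\le\lambda\le3/4,\\
2,&\lambda\ge3/4,\ \lambda\ne1,\\
3,&\lambda=1.
\end{cases}
$$

**Proposition 2.3 (General latent dynamics).** *Drop the assumption of a common autocorrelation. There are constants $c,C>0$, depending on the latent law and $\sigma$, with the following properties.*

1. *The whole subspace can be recovered consistently in $Cd^2\log d$ rounds.*
2. *For uniformly distributed $B$, every policy using at most $cd^2\log d$ rounds has $\|\widehat\Pi B\|\to0$ in probability.*

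The proof is in Appendix C.6.

**Remark 2.4 (Nonadaptive probes).** Suppose the actions are independent of the rewards, as isotropic probes are. Let $\Sigma$ be the covariance of $y/\sigma$ given $B$ and the actions. The mutual information between $B$ and the data is at most
$$
\mathbb E\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)\le\tfrac14\mathbb E\|\Sigma-I\|_F^2=O(n/d^2).
$$
A fixed projector has constant overlap with $B$ with probability $e^{-\Omega(d)}$. By Fano's inequality, such designs need $\Omega(d^3)$ rounds.

## 3 Algorithm

Rescale so that $\sigma=1$, and write $S=B\Lambda B^\top$.

**A noisy matrix–vector product.** Fix a large integer $D$ and put $\gamma_D=\frac1{2D}\sum_{s,t=1}^Dc_{s-t}^2$, which tends to $\gamma$ as $D$ grows. For $|x|\le1$, the routine $\mathrm{Probe}_\alpha(x)$ runs $n_\alpha=\lceil\alpha d^2/(D\gamma_D)\rceil$ trials. Each trial draws $v$ uniformly from the unit sphere, plays $(x+v)/|x+v|$ for $D$ rounds, and computes
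$$
q=\tfrac12|x+v|^2\sum_{s,t\text{ in the trial}}c_{s-t}\big(y_sy_t-\mathbf 1_{s=t}\big).
$$
The routine returns $(4n_\alpha D\gamma_D)^{-1/2}\sum_{\text{trials}}qv$. While the overlap is small, this equals $\sqrt\alpha\,Sx$ plus noise of norm at most about one (Lemma C.7).

**The memory kernel.** Let $\pi$ attain the minimum in (1). For $s\ge0$ define
$$
\psi_i(s)=\lambda_ie^{-m_is/(2\mathsf T(m))},\qquad \phi=\sum_i\pi_i\psi_i .
$$
In $L^2(0,\infty)$ we have $\langle\psi_i,\psi_j\rangle=\mathsf T(m)\cdot2\lambda_i\lambda_j/(m_i+m_j)$. Hence $\|\phi\|=1$. The first-order conditions for $\pi$ give $\langle\phi,\psi_i\rangle\ge1$ whenever $m_i>0$.

Fix $\mathsf T'>\mathsf T(m)$. Take $\alpha$ small, $H$ large, and $\phi_h$ slightly smaller than $\sqrt\alpha\,\phi(\alpha h)$. Convergence of Riemann sums gives positive weights with
$$
\sum_{h=1}^H\phi_h^2<1,\qquad
\sqrt\alpha\,\lambda_i\sum_{h=1}^H\phi_he^{-\alpha m_ih/(2\mathsf T')}>1\quad\text{when }m_i>0 .
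$$
Define $\omega_i>0$ by $\sqrt\alpha\,\lambda_i\sum_h\phi_h\omega_i^{-h}=1$. Then
$$
\log\omega_i>\alpha m_i/(2\mathsf T')\quad\text{when }m_i>0 .
\tag{2}
$$
Finally fix a small $\beta>0$, and put $I_0=\lceil\beta\log d\rceil$ and $L=(\log d)^{1/5}$.

**Algorithm 1 (Kernel Power Search).** The algorithm uses two subroutines.

- $\mathrm{Filter}_i(x)$: for each $j\ne i$ in turn, set $x\leftarrow(\mathrm{Probe}_1(x)-\lambda_jx)/(2+\lambda_1)$. Return $x$.
- $\mathrm{Grow}(x)$: set $A_0=x$. For $l=1,\dots,I_0$, set $A_l=\mathrm{Probe}_\alpha\big(\sum_{h=1}^{\min(l,H)}\phi_hA_{l-h}\big)$. Return $A_{I_0}/2$.

It keeps at most one live candidate $x_i$ of each type $i$. It repeats the following steps until $m_i$ candidates of each type have finished.

1. **Seed.** For each type $i$ with no live candidate and fewer than $m_i$ finished ones, draw $\zeta\sim N(0,I_d/d)$. Set $x_i=\mathrm{Filter}_i\big(\frac12\mathrm{Probe}_{L^2}(\zeta/2)\big)$.
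2. **Shared phase.** Set $x=\mathrm{Grow}\big(p^{-1}\sum_{\text{live }i}x_i\big)$. Then set $x_i=\mathrm{Filter}_i(x)$ for each live $i$.
3. **Finish.** A candidate of type $i$ leaves after $\lfloor1/(2\beta\log\omega_i)\rfloor-1$ shared phases. Repeat $x_i\leftarrow\frac12\mathrm{Probe}_{16/\lambda_i^2}(x_i)$ until its level is at least $1/L$ in absolute value. Then store $\mathrm{Probe}_{L^4}(x_i)$.

The *level* of a candidate with seed $\zeta$ is the number $s$ for which $B^{(i)\top}x_i=s\sqrt d\,B^{(i)\top}\zeta$ would hold if every product were noiseless. It is deterministic and can be computed in advance. The output is the projector onto the span of the stored vectors. If a query ever has norm above one, the algorithm aborts with an arbitrary output.

**Why the factors can share probes.** During a shared phase, the overlap with $B^{(i)}$ grows by a factor $\omega_i$ per call, for all $i$ at once. By (2), type $i$ grows fast enough to make $m_i$ successive passages from overlap $d^{-1/2}$ to overlap one. The filters let one type restart while the others keep their progress.

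## 4 Regret guarantees

Now divide $T$ rounds into segments of lengths $\ell_1,\dots,\ell_K$. Segment $k$ has its own matrix $B_k$ and an independent copy of the latent process. With $\theta_t=B_kw_t$ in segment $k$, define
$$
\mathrm{DynReg}_T=\mathbb E\sum_{t\le T}\big(|\theta_t|-u_t^\top\theta_t\big).
$$
For $r=1$, put
$$
n^\star=\frac{d^2\log d}{\gamma\lambda_1^2},\qquad
g=\mathbb E\,\Big|\,\mathbb E\big[w_0\mid (w_s+\sigma\varepsilon_s)_{s<0}\big]\Big| .
$$
Thus $g$ is the mean absolute value of the steady-state one-step prediction of $w$.

**Theorem 4.1 (Minimax dynamic regret).** *Let $r=1$ and let the segment boundaries be known. Uniformly in $K$ and the segment lengths, as $d\to\infty$,*
$$
\inf_{\text{policies}}\ \sup_{B_1,\dots,B_K}\mathrm{DynReg}_T
=T\,\mathbb E|w_0|-g\sum_{k=1}^K(\ell_k-n^\star)_++o(T).
$$

**Proposition 4.2 (Unknown boundaries).** *The same formula holds for unknown boundaries if every $\ell_k\ge3n^\star$. No lower bound on the size of the changes is needed.*

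**Proof sketch.** Before round $n^\star$ of a segment, every action is almost orthogonal to $B_k$. Afterwards the learner plays $\pm B_k$, up to a vanishing error, and takes the sign from a linear predictor. See Appendix C.7.

Each change therefore costs $g\min(\ell_k,n^\star)$ relative to a learner who is told the subspace, up to the $o(T)$ error. If all segments are shorter than $n^\star$, no policy improves on blind play to first order.

## 5 Conclusion

With feasible probes, finding a latent subspace from scalar rewards takes order $d^2\log d$ rounds. Under a common autocorrelation, the leading constant is given by (1). Temporal dependence enters only through $\sum_hc_h^2$. The rank enters through repeated eigenvalues, because factors of different strengths can share probes and be separated afterwards.

## Appendix A. Limitations and extensions

The results are asymptotic in $d$, with a fixed and known Gaussian latent law. They do not cover probes whose norm grows with $d$, or eigenvalue gaps that shrink with $d$. Without a common autocorrelation we obtain the order of the threshold but not its constant. The exact regret formula is limited to rank one. In higher rank a learner can exploit known directions while searching for others, and we have not solved that trade-off.

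## Appendix B. Comparison with prior work

| Work | Feedback | Target | Guarantee at fixed signal strength and accuracy |
|---|---|---|---|
| Khosravi and Huo (2026) | Scalar, latent dynamics, probes of norm $\sqrt d$ | Rank $r$ | Upper bound only |
| Lattimore and Hao (2021) | Scalar, quadratic mean | One direction | $d^2$ up to logarithms |
| Saad-Falcon et al. (2026) | Two measurements per independent sample | One direction | Between $d^2$ and $d^2\log d$ |
| Simchowitz et al. (2018) | Matrix–vector products | Rank $r$ | $\Omega(r\log d)$ queries |
| This paper | Scalar, latent dynamics, feasible probes | Rank $r$, any spectrum | $(1+o(1))\,n^\star(m)$ |

Blanchard et al. (2026) study the regret of adversarial bandit PCA. Duong et al. (2024, 2026) study sequences of long, stationary low-rank tasks. These works address different objectives from the recovery time studied here.

## Appendix C. Proofs

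Sections C.2–C.4 prove necessity, C.5 proves identifiability, C.6 treats general dynamics, and C.7 proves the regret statements.

### C.1 Preliminaries and notation

Set $\sigma=1$ and $z_t=B^\top u_t$. Let $\mathcal H_t$ be generated by the learner's private randomness and $y_1,\dots,y_t$. Let $\mathcal F_t$ be generated by that randomness, $B$, the whole latent path and $\varepsilon_1,\dots,\varepsilon_t$.

Constants $C$ do not depend on $d$ or on the policy. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every fixed $A$. All such bounds below are uniform, so we may intersect polynomially many of these events.

For an $r\times r$ matrix $F$, let $F_{ij}$ be its blocks along the eigenspaces of $\Lambda$, and let $\operatorname{bd}F$ be its block-diagonal part. The map $\operatorname{bd}$ preserves the semidefinite order, and $F\preceq p\operatorname{bd}F$ when $F\succeq0$.

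We use two classical inequalities, valid for $k\ge2$.

- Martingale differences $\xi_t$ in a Hilbert space satisfy $\|\sum_t\xi_t\|_{L^k}\le C_k\|(\sum_t|\xi_t|^2)^{1/2}\|_{L^k}$ (Burkholder, 1988).
- A polynomial $f$ of degree $j$ in jointly Gaussian variables satisfies $\|f\|_{L^k}\le(k-1)^{j/2}\|f\|_{L^2}$ (hypercontractivity; Janson, 1997).

### C.2 The overlap is dominated by an information matrix

In this section $B$ has independent $N(0,1/d)$ entries. We return to orthonormal $B$ in C.4. Let $n=O(d^2\log d)$, fix $\beta\in(0,1/4]$, and put
$$
\vartheta=d^{2-\beta},\qquad R=\lceil d^\beta\log^2d\rceil,\qquad \varrho=d^{-1+2\beta}.
$$
W.o.p., $\|B\|\le2$ and $\max_{t\le n}|\varepsilon_t|\le\log d$.

**Lemma C.1 (Heavy and light parts).** *There are $\mathcal H_{t-1}$-measurable projectors $P_t$, with increasing ranges and rank at most $n/\vartheta$, with the following property. If $\bar u_t=P_tu_t$, $\tilde u_t=u_t-\bar u_t$ and $U_t=\sum_{s\le t}\tilde u_s\tilde u_s^\top$, then $\|U_t\|\le\vartheta+1$.*

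*Proof.* Start with $P_1=0$ and $V=0$. In round $t$, add $\tilde u_t\tilde u_t^\top$ to $V$. If the top eigenvalue of $V$ is now at least $\vartheta$, delete that eigencomponent from $V$ and add its eigenvector to the range of $P_{t+1}$.

By interlacing, $\|V\|<\vartheta$ after every round, and each deleted eigenvalue lies in $[\vartheta,\vartheta+1]$. The range of $V$ stays orthogonal to that of the current projector. So $U_t$ is an orthogonal sum of $V$ and the deleted components, which bounds its norm. Since $\operatorname{tr}U_n\le n$, there are at most $n/\vartheta$ deletions. ∎

Write $\chi_{st}=c_{s-t}(\varepsilon_s\varepsilon_t-\mathbf 1_{s=t})$. The next lemma uses only the summability of $c$.

**Lemma C.2 (Quadratic sums).** *Let $J\subseteq[1,n]$ be an interval. Let $x_s,x'_s$ be random vectors that are $\mathcal F_{t-1}$-measurable whenever $s\le t$ and $t\in J$. Suppose $|x_s|\le1$ and, w.o.p., $\sum_s|x'_s|^2\le d^{10}$. Then w.o.p.*
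$$
\Big\|\sum_{\max(s,t)\in J}\chi_{st}\,x_sx_t'^\top\Big\|_F\le d^{\beta/10}\Big(1+\sum_{s\le\max J}|x'_s|^2\Big)^{1/2}.
$$

*Proof.* Group the terms by their larger index. The sum becomes $\sum_{t\in J}[\varepsilon_tA_t+(\varepsilon_t^2-1)A'_t]$ with predictable $A_t,A'_t$. Young's convolution inequality gives
$$
\sum_t\big(\|A_t\|_F^2+\|A_t'\|_F^2\big)\le C\big(1+\max_t\varepsilon_t^2\big)\sum_s|x'_s|^2 .
$$
For $j\ge0$, stop the martingale just before the partial sum on the left would exceed $2^j$. By Burkholder's inequality, the stopped martingale has $L^k$ norm at most $C_k2^{j/2}\log d$. Apply Markov's inequality with large $k$, and take a union bound over the $O(\log d)$ relevant values of $j$. ∎

Define
$$
M_t=\frac1d\sum_{s,s'\le t}\chi_{ss'}\,\tilde u_s\,z_{s'}^\top\Lambda\in\mathbb R^{d\times r},
\qquad
N_t=\sum_{s,s'\le t}\chi_{ss'}\,\tilde u_s\tilde u_{s'}^\top .
$$
Lemma C.2 gives $\|N_t\|_F\le d^{1+\beta/5}$ w.o.p.

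**Lemma C.3 (Dilation).** *Fix $t\le n$. Let $\Pi$ be an $\mathcal H_t$-measurable projector of rank at most $2R$ whose range contains that of $P_t$. Then w.o.p., for all $\xi\in\mathbb R^r$,*
$$
|\Pi B\xi|^2\le|M_t\xi|^2+d^{-\beta/3}q(\xi),
\qquad
q(\xi)=|\Pi B\xi|^2+\max_{s\le t}(z_s^\top\Lambda\xi)^2+\varrho|\xi|^2 .
$$

*Proof.* Fix a unit vector $\xi$ and $\tau\in(0,1/2]$. Condition on the learner's private randomness. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density and $\mu$ the prior density of $B$.

For fixed $y$ the actions are fixed. Integrating out the latent path therefore shows that $(B,y)$ has density $\mu(B)\varphi_\Sigma(y)$, where
$$
\Sigma_{ss'}=\mathbf 1_{s=s'}+c_{s-s'}z_s^\top\Lambda z_{s'} .
$$

*Step 1: a second environment.* Draw $B'\sim\mu$. In round $s$, generate the reward using the matrix $B'+\frac\tau{1-\tau}P_sB'\xi\xi^\top$. This is a valid sequential experiment, because $P_s$ is predictable. After round $t$, set
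$$
B=B'+\tfrac\tau{1-\tau}\Pi B'\xi\xi^\top,\qquad b=\Pi B\xi .
$$
Then $B'=B-\tau b\xi^\top$, and the matrix used in round $s$ is $B-\tau(\Pi-P_s)B\xi\xi^\top$. Since $(\Pi-P_s)u_s=\Pi\tilde u_s$, the vector $z_s$ is replaced by $z_s+\kappa_s\xi$, where $\kappa_s=-\tau\langle\tilde u_s,b\rangle$.

For fixed $y$, the map $B\mapsto B'$ is linear with determinant $(1-\tau)^{\operatorname{rank}\Pi}$. So in the second environment $(B,y)$ has density
$$
(1-\tau)^{\operatorname{rank}\Pi}\,\mu(B)\,e^{d\tau(1-\tau/2)|b|^2}\,\varphi_{\Sigma+\Delta}(y),
\tag{3}
$$
where
$$
\Delta_{ss'}=c_{s-s'}\big(\kappa_s\,z_{s'}^\top\Lambda\xi+\kappa_{s'}\,z_s^\top\Lambda\xi+\kappa_s\kappa_{s'}\,\xi^\top\Lambda\xi\big).
$$

*Step 2: removing the latent process.* Return to the true environment. Given $(B,y)$, the signal $f=y-\varepsilon$ has density $\varphi_I(y-f)/\varphi_\Sigma(y)$ with respect to $N(0,\Sigma-I)$. The matrix $\Delta$ is a function of $(B,y)$. When $\|\Delta\|\le1/2$, Gaussian convolution gives
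$$
\mathbb E\Big[\frac{\varphi_{I+\Delta}(\varepsilon)}{\varphi_I(\varepsilon)}\,\Big|\,B,y\Big]=\frac{\varphi_{\Sigma+\Delta}(y)}{\varphi_\Sigma(y)} .
$$
In that case $I-(I+\Delta)^{-1}\succeq\Delta-2\Delta^2$ and $\log\det(I+\Delta)\le\operatorname{tr}\Delta$. Hence
$$
\begin{aligned}
\log\frac{\varphi_{I+\Delta}(\varepsilon)}{\varphi_I(\varepsilon)}
&\ge\tfrac12\big(\varepsilon^\top\Delta\varepsilon-\operatorname{tr}\Delta\big)-|\Delta\varepsilon|^2\\
&=-d\tau\langle b,M_t\xi\rangle+\tfrac12\tau^2(\xi^\top\Lambda\xi)\,b^\top N_tb-|\Delta\varepsilon|^2 .
\end{aligned}
$$
Since (3) integrates to one,
$$
\mathbb E\Big[\mathbf 1_{\|\Delta\|\le1/2}\,(1-\tau)^{\operatorname{rank}\Pi}\,e^{d\tau(1-\tau/2)|b|^2}\,\frac{\varphi_{I+\Delta}(\varepsilon)}{\varphi_I(\varepsilon)}\Big]\le1 .
$$
Apply Markov's inequality at level $e^{\log^2d}$, take logarithms, and divide by $d\tau$. W.o.p., either $\|\Delta\|>1/2$ or
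$$
|b|^2\le\langle b,M_t\xi\rangle+C\tau\Big(1+\frac{\|N_t\|}d\Big)|b|^2+\frac{CR}d+\frac{|\Delta\varepsilon|^2+\log^2d}{d\tau}.
\tag{4}
$$

*Step 3: choosing $\tau$.* By a union bound, this alternative holds for all $\xi$ in a $d^{-10}$-net of the unit sphere and all dyadic $\tau\in[1/d,1/2]$. Given $\xi$ in the net, write $q=q(\xi)\in[\varrho,C]$. Choose the dyadic $\tau$ with
$$
d^{\beta/2}\le d\tau q<2d^{\beta/2}.
$$
Then $1/d\le\tau\le2d^{-3\beta/2}$ for large $d$.

We have $|\kappa_s|\le\tau\sqrt q$, and Lemma C.1 gives $\sum_s\kappa_s^2\le2\tau^2\vartheta q$. By the summability of $c$,
$$
\|\Delta\|\le C\tau q\le\tfrac12,\qquad |\Delta\varepsilon|^2\le C\tau^2\vartheta q^2\log^2d .
$$
So (4) holds, and all its error terms are $O(d^{-\beta/2}q\log^2d)$. Now use $2\langle b,M_t\xi\rangle\le|b|^2+|M_t\xi|^2$. This proves the claim on the net, with room to spare. It extends to all $\xi$ because $\|B\|\le2$, $\|M_t\|\le d^2$ and $q\ge\varrho$. ∎

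Cut the $n$ rounds into $O(\log^3d)$ consecutive blocks $J_l$ of length at most $d^2/\log^2d$. Let $t_l=\max J_l$, and define
$$
Y_l=\sum_{\max(s,t)\in J_l}\chi_{st}\,\tilde u_s\bar u_t^\top,\qquad
E_l=\frac{\|Y_l\|_F^2}{d^2},\qquad
Z_l=\frac{B^\top Y_l^\top Y_lB}{d^2},
$$
$$
F_l=\varrho I+\sum_{l'\le l}\Lambda Z_{l'}\Lambda .
$$
Note that $Y_l=Y_lP_{t_l}$.

**Lemma C.4 (Domination).** *W.o.p., for every $l$,*
$$
B^\top P_{t_l}B\preceq F_l+d^{-\beta/5}\operatorname{bd}F_l .
$$
*For the last block, the same bound holds for $B^\top\widehat\Pi B$.*

*Proof.* Fix $l$ and write $t=t_l$ and $M=M_t$. Put
$$
\Gamma=M^\top M+\varrho I,\qquad [\xi]^2=\xi^\top(\operatorname{bd}\Gamma)\xi .
$$
Then $|M\xi|^2\le p[\xi]^2$, $[\Lambda\xi]\le\lambda_1[\xi]$ and $[\xi]^2\ge\varrho|\xi|^2$.

Order the eigenvectors of $U_t$ by decreasing eigenvalue, and split them into consecutive groups of size $R$ (the last may be smaller). Apply Lemma C.3 to each projector obtained by adjoining one of the following to the range of $P_t$:

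- one action $u_s$ with $s\le t$;
- one group of eigenvectors;
- the range of $\widehat\Pi$, if this is the last block.

*Step 1: absorbing the error.* Suppose $\xi$ lies in one eigenspace of $\Lambda$, and let $a$ be the largest value of $|\Pi B\xi|^2$ over these projectors. Then $(z_s^\top\Lambda\xi)^2\le\lambda_1^2a$. Lemma C.3 gives $a\le[\xi]^2+Cd^{-\beta/3}a$, so $a\le2[\xi]^2$.

Decomposing a general $\xi$ along the eigenspaces now gives $q(\xi)\le C[\xi]^2$. Therefore, for all these projectors and all $\xi$,
$$
|\Pi B\xi|^2\le|M\xi|^2+Cd^{-\beta/3}[\xi]^2 .
\tag{5}
$$

*Step 2: the light part is negligible.* The top eigenvalue in each group is at most the average eigenvalue in the preceding group. These top eigenvalues thus sum to at most $\vartheta+1+n/R\le C\vartheta$. By (5),
$$
\xi^\top B^\top U_tB\xi\le C\vartheta[\xi]^2 .
$$
Apply Lemma C.2 with $x'_s=\tilde u_s^\top B\xi$, for $\xi$ in a $d^{-10}$-net of the sphere. It gives, for all $\xi$,
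$$
|N_tB\xi|^2\le Cd^{\beta/5}\big(|\xi|^2+\xi^\top B^\top U_tB\xi\big).
$$
Consequently
$$
|N_tB\Lambda\xi|/d\le Cd^{-2\beta/5}[\xi].
\tag{6}
$$

*Step 3: different blocks are nearly orthogonal.* Lemma C.2 gives $\|Y_{l'}\|_F\le d^{1+\beta/10}$. For $l'<l''$, apply it on $J_{l''}$ with $x_s=\bar u_s$ and $x'_s=Y_{l'}^\top\tilde u_s$. Lemma C.1 gives $\sum_s|x'_s|^2\le(\vartheta+1)\|Y_{l'}\|_F^2$, so
$$
\|Y_{l'}^\top Y_{l''}\|_F\le Cd^{2-3\beta/10}.
$$
For $l''\le l$, both matrices vanish on the kernel of $P_t$. So (5) gives
$$
d^{-2}\big|\langle Y_{l'}B\Lambda\xi,\,Y_{l''}B\Lambda\xi\rangle\big|\le Cd^{-3\beta/10}[\xi]^2 .
\tag{7}
$$

*Step 4: conclusion.* We have $dM=(\sum_{l'\le l}Y_{l'}+N_t)B\Lambda$. Expanding $|M\xi|^2$ and using (6) and (7) gives $\Gamma\preceq F_l+d^{-\beta/4}\operatorname{bd}\Gamma$ for large $d$. Applying $\operatorname{bd}$ shows that $\operatorname{bd}\Gamma\preceq2\operatorname{bd}F_l$. Substitute both bounds into (5). ∎

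**Lemma C.5 (Budget).** *Conditionally on $B$, and uniformly in $B$ and the policy,*
$$
\sum_lE_l\le\gamma n/d^2+o_P(1),\qquad \max_lE_l=o_P(1).
$$

*Proof.* Put $\bar h_t=\sum_{s<t}c_{t-s}\varepsilon_s\bar u_s$, and define $\tilde h_t$ in the same way from $\tilde u_s$. The matrix $Y_l$ is the sum over $t\in J_l$ of the martingale differences
$$
\varepsilon_t\big(\tilde u_t\bar h_t^\top+\tilde h_t\bar u_t^\top\big)+(\varepsilon_t^2-1)\,\tilde u_t\bar u_t^\top .
$$
The two terms are conditionally uncorrelated, and $|\bar u_t|^2+|\tilde u_t|^2\le1$. The conditional second moment is therefore at most
$$
\big(|\tilde u_t||\bar h_t|+|\tilde h_t||\bar u_t|\big)^2+2|\tilde u_t|^2|\bar u_t|^2\le|\bar h_t|^2+|\tilde h_t|^2+\tfrac12 .
$$
Condition on $\mathcal F_{t_{l-1}}$. By orthogonality, the indices $s\in J_l$ contribute at most $\sum_{h\ge1}c_h^2=\gamma-\frac12$ to the mean of $|\bar h_t|^2+|\tilde h_t|^2$. The earlier indices contribute a remainder whose sum over $t\in J_l$ has expectation at most $\sum_{h\ge1}hc_h^2$. Hence
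$$
\sum_l\mathbb E[E_l\mid\mathcal F_{t_{l-1}}]\le\gamma n/d^2+o_P(1).
$$
The differences have bounded fourth moments, so Burkholder's inequality gives $\mathbb EE_l^2\le C/\log^4d$. Thus $\sum_l\mathbb EE_l^2\to0$. This controls both $\max_lE_l$ and the martingale $\sum_l(E_l-\mathbb E[E_l\mid\mathcal F_{t_{l-1}}])$. ∎

### C.3 The cost of a matrix path

**Lemma C.6.** *Let $F(s)$ be a continuous, piecewise linear path with $F(0)=\varrho I$ and $F'=\Lambda Z\Lambda$, where $Z(s)\succeq0$. Let $\mathcal L_i$ be the total increase of $\log\det F_{ii}$, and suppose $\mathcal L\ne0$. Then for every $\eta\ge0$,*
$$
\int\operatorname{tr}\big[(F+\eta\operatorname{bd}F)^{-1}Z\big]\,ds\ \ge\ \frac{\mathsf T(\mathcal L)}{1+\eta}.
$$

*Proof.* Put $Q=\Lambda^{-1}F\Lambda^{-1}$, so that $Q'=Z$. Define
$$
\rho_i=\operatorname{tr}\big(Q_{ii}^{-1}Z_{ii}\big),\qquad
G_{ij}=\operatorname{tr}\big(Q_{ii}^{-1}Q_{ij}Q_{jj}^{-1}Z_{ji}\big).
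$$
Then $\int\rho_i=\mathcal L_i$. We claim that for $i,j$ in the support of $\mathcal L$,
$$
\int G_{ij}\le\frac{2\mathcal L_i\mathcal L_j}{\mathcal L_i+\mathcal L_j}.
\tag{8}
$$
For $i=j$ this is an equality. For $i\ne j$, let $K=Q_{ii}^{-1/2}Q_{ij}Q_{jj}^{-1/2}$, and let $W_i$ be $Q_{ii}^{-1/2}$ times the $i$th block row of $Z^{1/2}$. Then
$$
\rho_i=\|W_i\|_F^2,\qquad G_{ij}=\langle K^\top W_i,W_j\rangle=\langle W_i,KW_j\rangle .
$$
Differentiating $\Psi=\|K\|_F^2=\operatorname{tr}(Q_{ii}^{-1}Q_{ij}Q_{jj}^{-1}Q_{ji})$ gives
$$
\Psi'=2G_{ij}-\|K^\top W_i\|_F^2-\|KW_j\|_F^2 .
$$
Take constants $a,b$ with $a+b=2$. Expanding $\|K^\top W_i-aW_j\|_F^2\ge0$ and $\|KW_j-bW_i\|_F^2\ge0$ yields
$$
\Psi'\le-2G_{ij}+a^2\rho_j+b^2\rho_i .
$$
Since $\Psi(0)=0$ and $\Psi\ge0$, integration gives $2\int G_{ij}\le a^2\mathcal L_j+b^2\mathcal L_i$. The choice $a=2\mathcal L_i/(\mathcal L_i+\mathcal L_j)$ proves (8).

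For $A\succ0$ and symmetric $X$, we have $A^{-1}\succeq2X-XAX$. Take $A=F+\eta\operatorname{bd}F$. Let $X$ be block diagonal with blocks $x_iQ_{ii}^{-1}/\lambda_i$, where the $x_i\ge0$ are constants vanishing off the support of $\mathcal L$. Then
$$
\operatorname{tr}(A^{-1}Z)\ge2\sum_i\frac{x_i\rho_i}{\lambda_i}-\sum_{i,j}x_ix_jG_{ij}-\eta\sum_ix_i^2\rho_i .
$$
By (8), the integral of the right side is at least
$$
2\sum_i\frac{x_i\mathcal L_i}{\lambda_i}-(1+\eta)\sum_{i,j}x_ix_j\frac{2\mathcal L_i\mathcal L_j}{\mathcal L_i+\mathcal L_j}.
$$
Let $\pi$ attain the minimum defining $\mathsf T(\mathcal L)$, and set $x_i=s\pi_i\lambda_i/\mathcal L_i$. The last display becomes $2s-(1+\eta)s^2/\mathsf T(\mathcal L)$. Maximize over $s\ge0$. ∎

### C.4 Proof of Theorem 2.1: necessity

Let $n=\lfloor(1-\delta)n^\star(m)\rfloor$ and $\beta=\delta/4$. Fix $s_0>0$.

**Gaussian prior.** Work on the event of Lemma C.4, and put $A_l=F_l+d^{-\beta/5}\operatorname{bd}F_l$. Then $\|P_{t_l}BA_l^{-1/2}\|\le1$, so
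$$
\operatorname{tr}(A_l^{-1}Z_l)=d^{-2}\|Y_lP_{t_l}BA_l^{-1/2}\|_F^2\le E_l .
$$
In particular $Z_l\preceq E_lA_l\preceq(p+1)E_l\operatorname{bd}F_l$. Hence $F_l-F_{l-1}\preceq CE_l\operatorname{bd}F_l$.

Interpolate the $F_l$ linearly, starting from $F_0=\varrho I$. When $\max_lE_l$ is small, the last bound gives
$$
A_l\preceq F(s)+\eta\operatorname{bd}F(s)\quad\text{for }s\in[l-1,l],
\qquad \eta=C\big(d^{-\beta/5}+\max_lE_l\big).
$$

Suppose the score is at least $s_0$. By Lemma C.4, the final block $F_{ii}$ has $m_i$ eigenvalues of size at least $s_0^2/2$. Its other eigenvalues are at least $\varrho$. Therefore
$$
\mathcal L_i\ge m_i\big((1-2\beta)\log d-C\big).
$$
By (1), $\mathsf T$ is coordinatewise nondecreasing and homogeneous of degree one. Lemmas C.5 and C.6 now give
$$
(1-\delta)\,\mathsf T(m)\log d+o_P(1)\ \ge\ \sum_lE_l\ \ge\ \frac{\mathsf T(m)\big((1-\delta/2)\log d-C\big)}{1+o_P(1)} .
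$$
This has probability $o(1)$.

**Orthonormal prior.** Write the Gaussian matrix as $B=O(B^\top B)^{1/2}$. The factor $O$ is uniformly distributed and independent of $B^\top B$. Let $\mathcal E=\{\|B^\top B-I\|\le d^{-3}\}$.

By Bartlett's decomposition, the Cholesky factor of $B^\top B$ has independent Gaussian and rescaled chi entries. Each lies within $d^{-4}$ of the corresponding entry of $I$ with probability at least $d^{-4}$. So $\mathbb P(\mathcal E)\ge d^{-C}$.

Events of overwhelming probability therefore remain so after conditioning on $\mathcal E$. Lemma C.5 holds for every $B$. Hence the score also tends to zero under the conditioned prior.

On $\mathcal E$ we have $\|B-O\|\le d^{-3}$. Given the latent path, the KL divergence between the histories generated by $B$ and by $O$ is at most $\frac12d^{-6}\sum_{t\le n}|w_t|^2$, whose mean tends to zero. Replacing $B$ by $O$ thus changes the law of the history by $o(1)$ in total variation. It changes the score of a given projector by at most $d^{-3}$. ∎

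### C.5 Proof of Theorem 2.1: identifiability

Now $B$ is fixed and has orthonormal columns.

Consider the following polynomials in $D$ consecutive latent states: the entries of $W=\sum_{s,t}c_{s-t}w_sw_t^\top$, and $(1+\sum_s|w_s|^2)^4$. Call the latent path *regular* on a window of at most $d^3$ rounds if the following holds for each of them. Its average over any $k$ back-to-back trials in the window is within $d^{1/10}k^{-1/2}$ of its mean.

By Wick's formula and the summability of the covariances, each such average has variance $O(1/k)$. Hypercontractivity and a union bound show that the path is regular w.o.p. We condition on a regular path.

**Lemma C.7 (Probe).** *Let $\alpha$ lie between a fixed positive constant and $\log d$, and let $|x|\le1$. Write $\mathrm{Probe}_\alpha(x)=\sqrt\alpha\,Sx+\nu$. Conditionally on the past:*

1. *$\mathbb E\langle e,\nu\rangle^2\le C/d$ for every unit vector $e$;*
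2. *$|\nu|^2\le1+C|B^\top x|^2+d^{-1/4}$ with probability at least $1-Cd^{-1/2}$.*

*Proof.* Given the latent path, the trials are independent. In one trial,
$$
\mathbb E[q\mid v]=\tfrac12(x+v)^\top BWB^\top(x+v),
\qquad\text{so}\qquad
\mathbb E[qv]=BWB^\top x/d .
$$
The unconditional mean of $W$ is $2D\gamma_D\Lambda$. Regularity then gives $|\mathbb E\nu|\le Cd^{-9/10}$.

Let $\xi_j$ be the centered contribution of trial $j$, including the normalization. Uniformly in $v$, the second and fourth moments of $q$ are at most $C(1+\sum_s|w_s|^2)^4$. Since $\mathbb Evv^\top=I/d$, regularity gives
$$
\sum_j\operatorname{Cov}\xi_j\preceq\frac Cd\,I,\qquad \sum_j\mathbb E|\xi_j|^4\le\frac C{n_\alpha}.
$$
The first bound proves part 1. Together they give
$$
\operatorname{Var}\Big(\Big|\sum_j\xi_j\Big|^2\Big)\le\sum_j\mathbb E|\xi_j|^4+2\operatorname{tr}\Big[\Big(\sum_j\operatorname{Cov}\xi_j\Big)^2\Big]\le\frac Cd .
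$$
Let $T_c=(c_{s-t})_{s,t\le D}$, and let $f$ be the vector of noiseless rewards in a trial. Then
$$
\mathbb E[q^2\mid v]=\tfrac14|x+v|^4\Big(4D\gamma_D+4|T_cf|^2+(f^\top T_cf)^2\Big).
$$
We have $\mathbb E|x+v|^4/4\le1+1/d$ and $|x+v|^2|f|^2\le|B^\top(x+v)|^2\sum_s|w_s|^2$. Hence
$$
\mathbb E\Big|\sum_j\xi_j\Big|^2\le1+C|B^\top x|^2+C/d .
$$
Chebyshev's inequality proves part 2. ∎

For the analysis only, continue the algorithm after an abort with noiseless products. Every vector then follows a fixed linear recursion, and every noise term satisfies part 1 of the lemma.

**Overlaps.** We show by induction that a live candidate of type $i$, with seed $\zeta$ and level $s$, satisfies
$$
\big\|B^{(i)\top}x_i-s\sqrt d\,B^{(i)\top}\zeta\big\|_{L^2}=o(|s|),
\qquad
\big\|B^{(j)\top}x_i\big\|_{L^2}=O(d^{-1/2})\quad(j\ne i).
\tag{9}
$$
$\mathrm{Filter}_i$ multiplies component $i$ by a nonzero constant and annihilates the other components. It adds noise of $L^2$ norm $O(d^{-1/2})$ to each. So (9) holds after seeding, with $|s|\asymp L/\sqrt d$.

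In $\mathrm{Grow}$, component $i$ has impulse response
$$
f_0=1,\qquad f_l=\sqrt\alpha\,\lambda_i\sum_{h=1}^{\min(l,H)}\phi_hf_{l-h}.
$$
All $f_l$ are positive. For $l\ge H$, the ratio $f_l/\omega_i^l$ is a weighted average of the preceding $H$ ratios. Therefore $f_l\asymp\omega_i^l$.

For a live type we have $\omega_i>1$, so the accumulated noise has $L^2$ norm $O(\omega_i^{I_0}d^{-1/2})$. This is negligible against the signal because $|s|\sqrt d\to\infty$. A shared phase thus preserves (9) and multiplies $|s|$ by a factor of order $d^{b_i}$, where $b_i=\beta\log\omega_i$. The number of phases is bounded independently of $d$.

When a candidate leaves the shared phases, its level satisfies $d^{-2b_i}\le|s|\le CLd^{-b_i}$ for large $d$. Each finishing step doubles the level and preserves the first bound in (9). There are at most $2b_i\log_2d$ such steps, and they end with $|s|\in[1/L,2/L]$.

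Components that carry no candidate start each shared phase, and each finish, with $L^2$ norm $O(d^{-1/2})$. They grow to at most $d^{-1/2+C\beta}$, where $C$ does not depend on $\beta$. For small $\beta$ this is at most $d^{-1/4}$.

**No abort.** By these bounds, the sum of $\mathbb E|B^\top x|^2$ over all $O(\log d)$ queries is $O(L^{-2})$. Together with Lemma C.7, this shows that the following hold with probability $1-o(1)$:

- every seed has norm at most $2$, and every query has $|B^\top x|\le L^{-1/2}$;
- every answer that is reused has signal part $o(1)$ and norm at most $1+o(1)$;
- within each call to $\mathrm{Grow}$, distinct vectors $A_l$ have inner product $o(1)$, uniformly.

A query in $\mathrm{Grow}$ then has squared norm at most $\sum_h\phi_h^2+o(1)<1$. The normalizing constants keep all other queries in the unit ball. By induction over the calls, the algorithm does not abort.

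**Output.** A stored vector of type $i$ equals
$$
L^2s\,\lambda_iB^{(i)}\big(\sqrt d\,B^{(i)\top}\zeta\big)+o_P(L),\qquad L^2|s|\in[L,2L].
$$
The $m_i$ vectors $\sqrt d\,B^{(i)\top}\zeta$ are independent standard Gaussians in $\mathbb R^{r_i}$. Their joint law does not depend on $d$, and they are linearly independent almost surely. So the output is within $o_P(1)$ of the projector onto a direct sum of $m_i$-dimensional subspaces of the ranges of the $B^{(i)}$. Its score tends to one.

**Rounds.** By (2), the number of shared phases is at most
$$
\max_{i:\,m_i>0}\frac{m_i}{2\beta\log\omega_i}\le\frac{\mathsf T'}{\alpha\beta}.
$$
Each uses $(1+o(1))\alpha\beta d^2\log d/\gamma_D$ rounds. The doubling steps use $O(\beta d^2\log d)$ rounds, with a constant independent of $\beta$. Everything else uses $O(d^2L^4)=o(d^2\log d)$ rounds. The total is at most
$$
\big(\mathsf T'+C\beta+o(1)\big)\,d^2\log d/\gamma_D .
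$$
Choose $D$ large, $\mathsf T'$ close to $\mathsf T(m)$, and then $\beta$ small. ∎

### C.6 Proof of Proposition 2.3

For part 1, take $D=1$. Then $\gamma_D=1/2$, and the mean of $W$ is $C_0$ whatever the other autocovariances are. Section C.5 applies with $\Lambda=C_0$.

For part 2, take $\beta=1/4$ and redefine
$$
M_t=\frac1d\sum_{s,s'\le t}\big(\varepsilon_s\varepsilon_{s'}-\mathbf 1_{s=s'}\big)\,\tilde u_s\,(C_{s-s'}z_{s'})^\top .
$$
Each of the $r^2$ entries of $C_h$ is an exponentially decaying scalar sequence. Let $Y_l^{ab}$ and $N_t^{ab}$ be the matrices of C.2 built from entry $(a,b)$. Then
$$
dM_{t_l}=\sum_{a,b}\Big(\sum_{l'\le l}Y_{l'}^{ab}+N_{t_l}^{ab}\Big)Be_be_a^\top .
$$
Put $E_l=d^{-2}\sum_{a,b}\|Y_l^{ab}\|_F^2$.

The proof of Lemma C.3 applies with $\max_s|z_s|^2|\xi|^2$ as the middle term of $q(\xi)$. Indeed, the new perturbation satisfies $|\Delta_{ss'}|\le C\|C_{s-s'}\|(|\kappa_s|+|\kappa_{s'}|)\sqrt q$, and its linear part again contributes $-d\tau\langle b,M_t\xi\rangle$.

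In Lemma C.4, use $[\xi]^2=(\|M\|_F^2+\varrho)|\xi|^2$. In Step 1, maximize over all unit $\xi$ before absorbing the error. Apply Steps 2 and 3 to each pair $(a,b)$, and combine the $r^2$ terms by Cauchy–Schwarz. For $\Pi=P_{t_l}$, and for $\Pi=\widehat\Pi$ at the end, this gives
$$
\|\Pi B\|_F^2\le Cf_l,\qquad f_l=\varrho+\sum_{l'\le l}E_{l'}\|P_{t_{l'}}B\|_F^2 .
$$
Hence $f_l\le f_{l-1}+CE_lf_l$. The proof of Lemma C.5 gives $\sum_lE_l\le Cn/d^2+o_P(1)$ and $\max_lE_l=o_P(1)$. So with probability $1-o(1)$,
$$
\|\widehat\Pi B\|_F^2\le Cd^{-1/2}e^{Cn/d^2}.
$$
This tends to zero when $n\le cd^2\log d$ and $c$ is small. Pass to orthonormal $B$ as in C.4. ∎

### C.7 Proofs of Theorem 4.1 and Proposition 4.2

Since $\mathbb E|\theta_t|=\mathbb E|w_0|$, it suffices to determine the best worst-case expected reward. Fix a small $\delta>0$.

**Upper bound on the reward.** Draw the $B_k$ independently and uniformly. For segment $k$, the data from earlier segments act as private randomness.

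Let $t$ be one of the first $(1-\delta)n^\star$ rounds of the segment. Apply Theorem 2.1 to the policy that outputs the projector onto $u_t$. It gives $\mathbb Ez_t^2=o(1)$ uniformly, so $\mathbb E z_tw_t=o(1)$.

For any round $t$, realize the earlier observations in the segment as
$$
y_s=z_s(w_s+\varepsilon'_s)+\sqrt{1-z_s^2}\,\varepsilon''_s
$$
with independent standard Gaussians $\varepsilon'_s,\varepsilon''_s$. Then $z_t$ is a function of $(w_s+\varepsilon'_s)_{s<t}$ and of independent randomness. Since $|z_t|\le1$, we get $\mathbb Ez_tw_t\le g$.

The total reward is therefore at most $g\sum_k(\ell_k-(1-\delta)n^\star)_++o(T)$. This bound also applies when the boundaries are unknown.

**A policy for known boundaries.** If $g=0$, play $u_t=0$. Otherwise, run Algorithm 1 at the start of each segment. Multiply each of its actions by a fresh fair sign, and multiply the reward by the same sign before passing it to the algorithm. The algorithm's data keep their law, and these rounds have expected reward zero.

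Let $x$ be a unit vector spanning the output, and put $z=x^\top B_k$. Let $a_1,\dots,a_j$ be the least-squares coefficients for predicting $w_0$ from $(w_{-h}+\varepsilon_{-h})_{h=1}^j$. Take $j$ so large that the prediction has mean absolute value at least $g-\delta>0$. For the rest of the segment play $s_tx$, where
$$
s_t=\operatorname{sign}\sum_{h=1}^ja_h\,s_{t-h}y_{t-h}
$$
and the first $j$ signs are arbitrary.

We have $s_ty_t=zw_t+s_t\varepsilon_t$, and the variables $s_t\varepsilon_t$ are again independent standard Gaussians. Given $z$ and the latent path, the expected reward in round $t$ is
$$
R_t(z)=zw_t\Big(2\Phi\Big(z\sum_ha_hw_{t-h}\big/|a|\Big)-1\Big),
$$
where $\Phi$ is the standard normal distribution function. For fixed $z$, its mean $\bar R(z)$ is nonnegative and continuous in $z$, and $\bar R(\pm1)\ge g-\delta$.

The function $R_t$ is Lipschitz in $z$ with an integrable constant. The $L^1$ ergodic theorem and a finite net give
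$$
\mathbb E\sup_{|z|\le1}\Big|\frac1d\sum_{t=1}^dR_t(z)-\bar R(z)\Big|\to0 .
\tag{10}
$$
Apply (10) on a fixed grid of $d$-round blocks. The supremum handles the dependence of $z$ on the latent path. Since $|z|\to1$ in probability, the total reward is at least
$$
(g-\delta)\sum_k\big(\ell_k-(1+\delta)n^\star\big)_+-o(T).
$$
The two bounds differ by $O(\delta T)+o(T)$, which proves Theorem 4.1.

**A policy for unknown boundaries.** Start with Algorithm 1. After any run of it, repeat the following cycle.

1. Compute $A=\mathrm{Probe}_{L^2}(x)$, using random signs as above.
2. If $|A|<\sqrt L$, run Algorithm 1 again.
3. Otherwise set $x=A/|A|$ and exploit for $\lceil d^2L^3\rceil$ rounds.

A cycle that passes the check has length $o(n^\star)$, and the check takes a vanishing fraction of it. Call the learner *locked* if it is cycling with $|x^\top B_k|=1-o(1)$.

Consider a window of at most $3n^\star$ rounds inside segment $k$. By Lemma C.7, with probability $1-o(1)$ every check contained in the window satisfies
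$$
A=L\lambda_1(x^\top B_k)B_k+O(1).
$$
On this event a passed check locks the learner, and a locked learner stays locked. Regularity covers all starting times, so a search contained in the window succeeds with probability $1-o(1)$.

From any state, the learner needs at most the remainder of one search and one further search. It is therefore locked within $2(1+\delta)n^\star+o(n^\star)$ rounds with probability $1-o(1)$. Since $\ell_k\ge3n^\star$, it is locked at the end of each segment with probability $1-o(1)$. With that probability no search is in progress at the next change, and at most one search follows the change.

Hence, at every round at least $(1+2\delta)n^\star$ into its segment, the learner is locked with probability $1-o(1)$. Searches and checks have expected reward zero. Grid blocks that meet the start or end of an exploitation period, or a segment boundary, cover $o(T)$ rounds. Apply (10) and $\bar R\ge0$ to the remaining exploitation blocks. This gives the same lower bound on the reward as before, with $2\delta$ in place of $\delta$. ∎
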